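# The Adaptive Metropolis Algorithm in High Dimension: Scaling Limit and Learning Curve

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

The random walk Metropolis algorithm samples a density $\pi$ on $\mathbb R^d$ by adding a Gaussian increment to the current state and accepting or rejecting the result. The standard rule for tuning it comes from a limit theorem. If $\pi$ is Gaussian with covariance $\Gamma_\pi$ and the increments have covariance $\ell^2\Gamma_\pi/d$, the acceptance rate tends to $2\Phi(-\ell/2)$ as $d\to\infty$, where $\Phi$ is the standard normal distribution function. The best choice is $\ell\approx2.38$ (Roberts et al., 1997). Since $\Gamma_\pi$ is unknown, the *adaptive Metropolis* (AM) algorithm of Haario et al. (2001) replaces it at iteration $n$ by the empirical covariance $\Gamma_n$ of the run.

Atchadé et al. (2011, Figure 1.2) run AM on an ill-conditioned Gaussian target with $d=200$. They plot two curves against $n$: the acceptance rate and the suboptimality factor of Roberts and Rosenthal (2001). Related experiments appear in Roberts and Rosenthal (2009). These curves describe the period during which the algorithm is learning, and we ask what they converge to as $d\to\infty$.

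The convergence theory of adaptive MCMC does not reach this period. Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Saksman and Vihola (2010) and Atchadé et al. (2011) fix $d$ and let $n\to\infty$, so that the parameter hardly moves while the chain relaxes. Brown and Rosenthal (2024) obtain rates in that regime. Hird et al. (2026) give bounds explicit in $d$ for schemes which estimate a preconditioner and then freeze it. The transient scaling limits of Christensen et al. (2005) and Jourdain et al. (2015) involve no learned covariance. The closest result is that of Vihola (2011): on a flat, improper target, $\mathbb E[\Gamma_n]$ eventually grows exponentially in $\sqrt n$.

When $n$ is of order $d^2$, the parameter cannot be treated as frozen. The chain needs about $d$ steps to relax. During these steps $\Gamma_n$ changes by an amount of order one in operator norm, precisely in the directions that the chain occupies.

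We derive the scaling limit of AM on this time scale. For Gaussian targets and a sufficiently small initial proposal, we prove the following.

* At $n=\tau d^2$, the spectral distribution of $\Gamma_\pi^{-1}\Gamma_n$ has a deterministic limit, given by the unique solution of an explicit nonlinear equation. This determines both curves.
* The chain is in a local equilibrium which differs from $\pi$. Its squared Mahalanobis norm is asymptotic to $r_\tau d$, where $r_\tau<1$ is given by a variational formula.
* If the initial covariance is too small by a factor $e^{-L}$, with $L$ large, learning follows a universal curve. It takes $\theta_\star d^2L^2$ iterations, where $\theta_\star$ is determined by an integral equation involving only $\ell$.

To our knowledge, no high-dimensional limit was previously known for an MCMC algorithm that continuously adapts a full covariance matrix. The idea of following a spectrum through rank-one updates of its resolvent is due to Marchenko and Pastur (1967). Their vectors are independent of the matrix. Here the dependence between the two contributes at leading order, and the main work is to identify it and prove that it is stable.

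Section 1.2 introduces the algorithm and the limiting equation. Section 1.3 states the scaling limit, and Section 1.4 derives the learning curve. Proofs are in Section 1.5 and technical lemmas in Section 1.6.

## 1.2 Algorithm and limiting equation

### 1.2.1 The adaptive Metropolis algorithm

Fix $\ell>0$. Given $(X_n,\mu_n,\Gamma_n)$, draw $\xi\sim\mathcal N(0,\ell^2\Gamma_n/d)$. Set $X_{n+1}=X_n+\xi$ with probability $1\wedge\pi(X_n+\xi)/\pi(X_n)$, and $X_{n+1}=X_n$ otherwise. With $Y_{n+1}=X_{n+1}-\mu_n$, update

$$\mu_{n+1}=\mu_n+\frac{Y_{n+1}}{n+1},\qquad \Gamma_{n+1}=\Gamma_n+\frac{Y_{n+1}Y_{n+1}^{\mathsf T}-\Gamma_n}{n+1},\qquad n\ge n_0. \tag{1.1}$$

The starting index $n_0$ is the weight given to the initial guess.

The target is an arbitrary nondegenerate Gaussian distribution. The algorithm commutes with affine maps, so we take $\pi=\mathcal N(0,\mathrm{Id})$ throughout. In the original coordinates, the eigenvalues of $\Gamma_n$ are then those of $\Gamma_\pi^{-1}\Gamma_n$, and $|X_n|$ is the Mahalanobis distance to the mean. Set

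$$\tau_n=n/d^2,\qquad A_n=\tau_n\Gamma_n,\qquad\text{so that}\qquad A_{n+1}=A_n+d^{-2}\,Y_{n+1}Y_{n+1}^{\mathsf T}. \tag{1.2}$$

### 1.2.2 The limiting equation

For a measure $\nu$ on $[0,\infty)$, write $\nu(f)=\int f\,d\nu$, let $\lambda\nu$ be the measure $\lambda\,\nu(d\lambda)$, and put

$$S_\nu(s)=\int\frac{\nu(d\lambda)}{\lambda+s},\qquad s\in\mathbb C\setminus(-\infty,0].$$

For finite $\nu$, we have $S_{\lambda\nu}(s)=\nu(1)-sS_\nu(s)$.

**Lemma 1.2.1.** *Let $\varrho\ne0$ be a finite measure on $[0,\infty)$ and let $\kappa>0$. There is a unique finite measure $\nu=\mathcal E(\varrho,\kappa)$ on $[0,\infty)$ such that*

$$\kappa S_\nu^2+S_{\lambda\nu}=S_\varrho. \tag{1.3}$$

*Its mass is $r=\min_{s>0}F(s)$, where $F(s)=S_\varrho(s)+s^2/(4\kappa)$. If $s_\star$ is the minimizer, then*

$$S_\nu(s)=\frac{s}{2\kappa}-\operatorname{sign}(s-s_\star)\sqrt{\frac{F(s)-r}{\kappa}},\qquad s>0. \tag{1.4}$$

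*The moments of $\nu$ of orders one, two and three are $\varrho(1)$, $\varrho(\lambda)+\kappa r^2$ and $\varrho(\lambda^2)+2\kappa r\varrho(1)$. The map $\mathcal E$ is weakly continuous.*

Let $h(v)=2\ell^2\Phi(-\ell\sqrt v/2)$. The limiting equation for the spectral distribution $\rho_\tau$ of $A_n$ is

$$\boxed{\ \partial_\tau\!\int\!\log(\lambda+s)\,\rho_\tau(d\lambda)=S_{\nu_\tau}(s),\qquad \nu_\tau=\mathcal E\Big(\lambda\rho_\tau,\frac{\tau}{h(v_\tau)}\Big),\qquad v_\tau=\frac{\rho_\tau(\lambda)}{\tau}.\ } \tag{1.5}$$

Its right-hand side is explicit by (1.4). A *solution* is a weakly continuous family of probability measures on $(0,\infty)$, with locally bounded second moments, satisfying (1.5) for every $s>0$. The mass of $\nu_\tau$ is

$$r_\tau=\min_{s>0}\left\{\int\frac{\lambda}{\lambda+s}\,\rho_\tau(d\lambda)+\frac{h(v_\tau)s^2}{4\tau}\right\}.$$

The expression in braces tends to $1$ at $s=0$ and initially decreases, so $r_\tau<1$.

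**Proposition 1.2.2.** *Two solutions of (1.5) which agree at $\tau_0>0$ agree at all later times.*

## 1.3 Convergence of the spectrum

### 1.3.1 Notations

Let $(\lambda_i,e_i)$ be the eigenvalues and orthonormal eigenvectors of $A_n$. Define

$$\hat\rho_n=\frac1d\sum_i\delta_{\lambda_i},\qquad \hat\nu_n=\frac1d\sum_i(e_i^{\mathsf T}X_n)^2\,\delta_{\lambda_i}.$$

The second measure records how the state is aligned with the learned matrix. It would be close to $\hat\rho_n$ if $X_n$ were an independent draw from $\pi$.

Let $\mathcal F_n$ be the natural filtration and $\hat a_n$ the conditional probability, given $\mathcal F_n$, that the next proposal is accepted. We denote by $\operatorname{dist}$ the bounded Lipschitz distance between finite measures. Positive constants $c,C$ may change from line to line, and $x\lesssim y$ means $x\le Cy$. The number $3.14159\ldots$ is written $\varpi$.

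### 1.3.2 Main result

We consider deterministic initial states, indexed by $d\to\infty$, which satisfy the following conditions.

**A1** $n_0/d^2\to\tau_0\in(0,\infty)$, $|X_{n_0}|=O(\sqrt d)$ and $|\mu_{n_0}|=O(1)$.

**A2** The eigenvalues of $\Gamma_{n_0}$ lie in a fixed compact subset of $(0,\infty)$, and $\hat\rho_{n_0}$ converges weakly to a measure $\rho_{\tau_0}$.

**A3** *(Cautious start)* With $w_k=\lim d^{-1}\operatorname{tr}\Gamma_{n_0}^k$, we have $\ell^2w_1\le\epsilon_0$ and $\ell^2\tau_0w_4\le w_1^2$.

The conditions on $X_{n_0}$ and $\mu_{n_0}$ hold if both are set to the mode, and $\tau_0$ may be arbitrarily small. Any initial covariance satisfying A2 satisfies A3 after multiplication by a small enough constant independent of $d$.

**Theorem 1.3.1** (Scaling limit). *There is a universal $\epsilon_0>0$ with the following property. Assume A1, A2 and A3. Then (1.5) has a unique solution on $[\tau_0,\infty)$ starting from $\rho_{\tau_0}$. For any $\tau_0<\tau_1<T$,*

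$$\max_{\tau_1\le\tau_n\le T}\Big\{\operatorname{dist}(\hat\rho_n,\rho_{\tau_n})+\operatorname{dist}(\hat\nu_n,\nu_{\tau_n})+\big|\hat a_n-2\Phi(-\ell\sqrt{v_{\tau_n}}/2)\big|\Big\}\xrightarrow{\ \mathrm P\ }0 .$$

*All moments of $\rho_\tau$ are locally bounded in $\tau$.*

The matrices $A_n$ increase, so their spectra stay away from zero. The suboptimality factor, in its affine-invariant form, therefore satisfies

$$\frac{d\,\operatorname{tr}\Gamma_n^{-1}}{(\operatorname{tr}\Gamma_n^{-1/2})^2}\xrightarrow{\ \mathrm P\ }\frac{\rho_\tau(\lambda^{-1})}{\rho_\tau(\lambda^{-1/2})^2},\qquad n=\lfloor\tau d^2\rfloor .$$

The theorem also gives $|X_n|^2/d\to r_\tau<1$, whereas this quantity tends to $1$ under $\pi$. The acceptance rate nevertheless has the same limit as that of a stationary chain with the proposal frozen, so it does not reveal the discrepancy.

Condition A3 is used only to bring the chain into local equilibrium at the start, and no smallness is required afterwards. We do not know whether it can be removed. The theorem does not cover $n_0=o(d^2)$, non-Gaussian targets, or the additional fixed proposal component used in the experiment of Atchadé et al. (2011).

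### 1.3.3 Local equilibrium

During $O(d)$ iterations, $\hat\rho_n$ is almost constant while $\hat\nu_n$ moves. We now describe this fast motion. For $z\ge0$ and $x>0$, set

$$b_z(x)=\frac{e^{2z^2(x-1)}\,\Phi(z/\sqrt x-2z\sqrt x)}{\Phi(-z)},\qquad a_z(x)=\frac{\Phi(-z/\sqrt x)}{2\Phi(-z)}+\frac{b_z(x)}2, \tag{1.6}$$

extended to $x=0$ by continuity in $x$. We have $a_z(1)=b_z(1)=1$ and $a_0=b_0=1$. If $z>0$ and $G\sim\mathcal N(2z^2,4z^2x)$, then

$$2\Phi(-z)\,a_z(x)=\mathbb E[1\wedge e^{-G}],\qquad \Phi(-z)\,b_z(x)=\mathbb E[e^{-G};G>0].$$

Up to normalization, these are the coefficients of Jourdain et al. (2015).

Let $\eta$ be a probability measure on $[0,\infty)$. A *trajectory* with parameter $(z,\eta)$ is a weakly continuous path $t\mapsto\nu(t)$ of finite measures on $[0,\infty)$, whose moments $u_k(t)$ are bounded for $0\le k\le3$, such that

$$\partial_tS_\nu=a_z(u_1)S_\eta-b_z(u_1)S_{\lambda\nu}-S_\nu^2. \tag{1.7}$$

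The first two terms come from the Metropolis step. The last comes from the adaptation, and is the same nonlinearity as in Constantin et al. (1985). The measure $\nu_\star=\mathcal E(\eta,1)$ has first moment one, so it is a constant trajectory.

Call a trajectory *$R$-bounded* if $z$, $\eta(\lambda^3)$ and $\sup_t(u_0+u_3)$ are at most $R$. Such trajectories, with their parameters, form a compact set under locally uniform weak convergence. Indeed, (1.7) gives equicontinuity and its right-hand side is jointly continuous. The only discontinuity of $b_z(u_1)$ is at $z=u_1=0$, where $S_{\lambda\nu}=0$.

**Proposition 1.3.2** (Stability). *For every $R$ there is $\epsilon>0$ such that an $R$-bounded trajectory on $(-\infty,0]$ with $\sup_t\operatorname{dist}(\nu(t),\nu_\star)\le\epsilon$ is identically equal to $\nu_\star$.*

**Proposition 1.3.3** (Entry into equilibrium). *There is a universal $z_0>0$ with the following property. Suppose that $z\le z_0$ and that $\eta$ has compact support with $\eta(\lambda^3)\le1$. Then every trajectory on $\mathbb R$ whose moments of each order are bounded is identically equal to $\nu_\star$.*

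## 1.4 The learning curve

**Proposition 1.4.1.** *The solution in Theorem 1.3.1 satisfies*

$$\partial_\tau\rho_\tau(\lambda)=r_\tau,\qquad \partial_\tau\rho_\tau(\lambda^2)=2\rho_\tau(\lambda),\qquad \partial_\tau\rho_\tau(\log\lambda)=\sqrt{\frac{h(v_\tau)(1-r_\tau)}{\tau}}. \tag{1.8}$$

*Moreover, $\int(\lambda/\tau-1)^2\rho_\tau(d\lambda)\to0$ as $\tau\to\infty$.*

The covariance is thus eventually learned, and the acceptance rate approaches $2\Phi(-\ell/2)$. The mean field of the stochastic approximation (Atchadé et al., 2011, equation (1.8)) would give $r_\tau=1$ and learning on the time scale $\tau_0$, however small the initial covariance. The next theorem shows that the actual behavior is very different.

Fix $\tau_0$ and a probability measure with compact support in $(0,\infty)$. Start (1.5) from its image under $\lambda\mapsto e^{-L}\lambda$, and mark the resulting quantities with a superscript $L$. Condition A3 holds for large $L$.

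**Theorem 1.4.2** (Learning curve). *The system*

$$f(\theta)=1\wedge\left(\frac{\varpi}{4}\int_0^\theta\sqrt{\frac{h(\bar v(t))}{t}}\,dt\right)^2,\qquad \bar v(\theta)=\frac1\theta\int_0^\theta f(t)\,dt \tag{1.9}$$

*has a unique solution. As $L\to\infty$, the function $\theta\mapsto r^L_{L^2\theta}$ converges to $f$ in $L^1_{\rm loc}(0,\infty)$. For every $\theta>0$,*

$$v^L_{L^2\theta}\to\bar v(\theta),\qquad \limsup_{L\to\infty}\rho^L_{L^2\theta}\big([1,\infty)\big)\le f(\theta).$$

Let $d\to\infty$ and then $L\to\infty$. At iteration $\theta d^2L^2$, the acceptance rate tends to $2\Phi(-\ell\sqrt{\bar v(\theta)}/2)$, and a fraction at least $1-f(\theta)$ of the eigenvalues of $\Gamma_n$ is still negligible. The curve depends neither on $\tau_0$ nor on the shape of the initial spectrum.

The limit $f$ of $|X_n|^2/d$ first reaches its correct value $1$ at a finite time $\theta_\star$. Since $h(1)\le h(\bar v)\le\ell^2$,

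$$\frac4{\varpi^2\ell^2}\le\theta_\star\le\frac4{\varpi^2h(1)} .$$

For $\ell=2.38$, this places $\theta_\star$ between $0.07$ and $0.31$.

## 1.5 Proof of the main results

### 1.5.1 Proof of Section 1.2

#### Proof of Lemma 1.2.1

The function $F$ is strictly convex, decreases near zero and tends to infinity. Its minimizer satisfies $s_\star=2\kappa\int(\lambda+s_\star)^{-2}\varrho(d\lambda)$. Equation (1.3) is equivalent to

$$(s-2\kappa S_\nu(s))^2=4\kappa\,(F(s)-\nu(1)).$$

Any solution is nonzero, so $s-2\kappa S_\nu(s)$ increases from negative to positive values. This forces $\nu(1)=r$ and (1.4), which proves uniqueness.

For existence, expansion around $s_\star$ gives $4\kappa(F(s)-r)=(s-s_\star)^2g(s)^2$, where

$$g(s)=\left(1+4\kappa\int\frac{\varrho(d\lambda)}{(\lambda+s_\star)^2(\lambda+s)}\right)^{1/2}.$$

The function $g$ is holomorphic off $(-\infty,0]$, positive on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Every such function equals $g(\infty)+S_\gamma$ for a positive measure $\gamma$ on $[0,\infty)$ (Schilling et al., 2012, Chapter 7). Here $g(\infty)=1$ and $\gamma(1)=\lim_{s\to\infty}s(g(s)-1)=s_\star$. Hence

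$$q(s):=\frac{s-(s-s_\star)g(s)}{2\kappa}=\frac1{2\kappa}\int\frac{\lambda+s_\star}{\lambda+s}\,\gamma(d\lambda).$$

Thus $q=S_\nu$ for a positive measure $\nu$, and $\kappa q^2-sq+r=S_\varrho$. Letting $s\to\infty$ gives $\nu(1)=r$, so (1.3) holds.

The moments follow by monotone convergence. Multiply by $s$, successively, equation (1.3) and its consequences

$$S_{\lambda^2\nu}=S_{\lambda\varrho}+\kappa sq^2,\qquad S_{\lambda^3\nu}=S_{\lambda^2\varrho}+\kappa(r+sq)S_{\lambda\nu}.$$

Along a convergent sequence of parameters, the masses and first moments of the solutions are bounded. Every limit point solves (1.3), which proves continuity. □

#### Proof of Proposition 1.2.2

Work on a compact time interval. For a solution, put $M=S_{\lambda\rho_\tau}$, $q=S_{\nu_\tau}$, $m=\rho_\tau(\lambda)$ and $\kappa=\tau/h(v_\tau)$. Differentiating (1.5) in $s$, and separately multiplying its integrated form by $s\to\infty$, gives

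$$\partial_\tau M=-s\,\partial_sq,\qquad \partial_\tau m=r.$$

By (1.3), $\kappa q^2\le1$. Also $|s^j\partial_s^jq|\le j!\,q$, so $M$ is Lipschitz in $\tau$, uniformly in $s$.

Mark a second solution with tildes. Set $N=M-\tilde M$ and $\Delta=\sup_s|N|+|m-\tilde m|$. Then $|\kappa-\tilde\kappa|\lesssim\Delta$, and the variational formula gives $|r-\tilde r|\lesssim\Delta$. Let $\bar q$ be the transform of $\mathcal E(\lambda\tilde\rho_\tau,\kappa)$. Subtracting the quadratic equations gives

$$q-\bar q=-\frac{N(s)-N(s_1)}{Z_1(s)},\qquad \bar q-\tilde q=(\kappa-\tilde\kappa)\,\frac{\tilde q(s)^2-\tilde q(s_2)^2}{Z_2(s)}.$$

Here $Z_1=s-\kappa(q+\bar q)$, $Z_2=s-\kappa(\bar q+\tilde q)$, and $s_i$ is the unique zero of $Z_i$. We have $Z_i'\ge1$, and $s_i$ stays in a compact subset of $(0,\infty)$.

The second identity implies $\sup_s|s\,\partial_s(\bar q-\tilde q)|\lesssim\Delta$. Near $s_2$ this follows from Taylor's formula. Elsewhere, use $|Z_2|\ge c(1+s)$ and $sZ_2'\lesssim1+s$.

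The function $N$ vanishes at $0$ and $\infty$, so a positive supremum is attained at some point $s$. At that point,

$$\partial_s(q-\bar q)=\begin{cases}(N(s)-N(s_1))\,Z_1'(s)/Z_1(s)^2,&s\ne s_1,\\ -N''(s)/(2Z_1'(s)),&s=s_1.\end{cases}$$

Both expressions are nonnegative, so $\partial_\tau N\le C\Delta$ at every maximizer. Therefore $\partial_\tau\sup_sN\le C\Delta$ almost everywhere. Exchanging the two solutions gives $\Delta'\le C\Delta$, and Gronwall's lemma concludes. □

### 1.5.2 Proof of Section 1.3

#### Proof of Proposition 1.3.2

We use an argument of Wiener–Hopf type. Constants depend only on $R$. Put $q=S_\nu$ and $p=S_{\lambda\nu}$. A star denotes the value at $\nu_\star$, and $\delta$ denotes the difference from that value. Set $y=u_1-1$, $a=a_z(u_1)$, $b=b_z(u_1)$, $a'=a_z'(1)$ and $b'=b_z'(1)$.

Take $c_0$, $s(\sigma)$ and $\Lambda$ from Lemma 1.6.3, and write $\langle\sigma\rangle=1+|\sigma|$. Evaluate all transforms at $s=s(\sigma)$, so that $\sigma=s-2q_\star$. Define

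$$D(\sigma,t)=\sigma\,\delta q-\delta u_0=-\delta p-2q_\star\,\delta q .$$

Equation (1.7) gives

$$\partial_t\delta q=D+(a-1)S_\eta-(b-1)p-(\delta q)^2,\qquad \partial_tu_0=a-bu_1 .$$

Consequently,

$$\partial_tD=\sigma D+\Lambda(\sigma)y+\mathcal R, \tag{1.10}$$

where

$$\begin{aligned}\mathcal R={}&(a-1-a'y)(\sigma S_\eta-1)-(b-1-b'y)(\sigma p_\star-1)\\&-(b-1)(\sigma\,\delta p-y)-\sigma(\delta q)^2 .\end{aligned}$$

The moment bounds and Lemma 1.6.3 imply, for $\operatorname{Re}\sigma>-3c_0$,

$$|D|+|\sigma S_\eta-1|+|\sigma p_\star-1|+|\sigma\,\delta p-y|\lesssim\langle\sigma\rangle^{-1}. \tag{1.11}$$

Let $E$ be the supremum of $|D|$ over $t\le0$ and $\operatorname{Re}\sigma\ge-0.9c_0$. The functions $\lambda/(\lambda+s(\sigma))$ and $1/(\lambda+s(\sigma))$ are bounded and Lipschitz in $\lambda$, uniformly in $\sigma$, so $E\lesssim\epsilon$. We show that $E\lesssim E^{16/15}$ when $\epsilon$ is small.

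*Bound on $y$.* Taking $\sigma=0$ gives $|\delta u_0|\le E$. It follows that $|\delta p(s)|\lesssim E$ for all large real $s$. Moreover,

$$s\,\delta p(s)=y-\delta u_2/s+O(s^{-2}).$$

Combining this identity at $s$ and $2s$ eliminates $\delta u_2$ and gives $|y|\lesssim sE+s^{-2}$. Optimizing in $s$ yields $|y|\lesssim E^{2/3}$.

*Bound on $\mathcal R$.* Consider the line $\operatorname{Re}\sigma=-c_0$. The three-lines theorem, applied between the real parts $-2c_0$ and $-0.9c_0$, gives $|D|\lesssim E^{0.9}$ there. Hence $\langle\sigma\rangle|\delta q|+|\delta p|\lesssim E^{0.9}$. Together with (1.11), this gives

$$|\sigma\,\delta p-y|\lesssim\min\{\langle\sigma\rangle E^{0.9}+E^{2/3},\langle\sigma\rangle^{-1}\}\lesssim\min\{E^{0.45},\langle\sigma\rangle^{-1}\}\le E^{0.4}\langle\sigma\rangle^{-1/9}.$$

The functions (1.6) have two bounded derivatives near $x=1$, uniformly in $z\le R$. Therefore, on this line,

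$$\sup_{t\le0}|\mathcal R(\sigma,t)|\lesssim E^{16/15}\langle\sigma\rangle^{-1/9}. \tag{1.12}$$

*Elimination of the linear term.* On the same line, integrate (1.10) from $-\infty$ to obtain

$$\frac{D(\sigma,t)}{\Lambda(\sigma)}=\int_0^\infty e^{\sigma w}y(t-w)\,dw+\frac1{\Lambda(\sigma)}\int_0^\infty e^{\sigma w}\mathcal R(\sigma,t-w)\,dw. \tag{1.13}$$

The left-hand side is holomorphic and $O(\langle\sigma\rangle^{-1})$ to the right of the line. For $\operatorname{Re}\sigma_0\ge-0.9c_0$, Cauchy's formula expresses its value at $\sigma_0$ as a constant times its integral along the line against $(\sigma_0-\sigma)^{-1}$.

The first term on the right of (1.13) contributes nothing to this integral, because both it and $(\sigma_0-\sigma)^{-1}$ belong to the Hardy space $H^2$ of the half-plane to the left of the line. By (1.12) and Hölder's inequality with exponents $10$ and $10/9$, the second term contributes $O(E^{16/15})$, uniformly in $\sigma_0$ and $t$.

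Since $\Lambda$ is bounded, $E\le CE^{16/15}$. For small $\epsilon$ this forces $E=0$, hence $\delta u_0=0$ and $\delta q=0$. □

#### Proof of Proposition 1.3.3

*Step 1: universal bounds.* Let $z\le1$. The Gaussian representation of (1.6) gives $a_z\le4$ and $b_z(x)\ge c(1+x)^{-1/2}$. For the second bound, restrict the standard normal variable defining $G$ to $(0,(1+x)^{-1/2})$.

For $s>0$, the function $q=S_\nu(s)$ is bounded on $\mathbb R$ and satisfies $\partial_tq\le4/s-q^2$. Hence

$$S_{\nu(t)}(s)\le2s^{-1/2}. \tag{1.14}$$

Expanding (1.7) at $s=\infty$ gives

$$u_k'=a_z(u_1)\,\eta(\lambda^k)-b_z(u_1)\,u_{k+1}+\sum_{i+j=k-1}u_iu_j .$$

For each $k$, there is a sequence of times along which $u_k$ tends to its supremum and $u_k'\to0$. For $k=0$, this gives $u_1\le C$ eventually along the sequence. Since $u_0^2\le S_\nu(1)(u_0+u_1)$, we obtain $\sup u_0\le C$. For $k=1,2,3$ in turn, the same argument and $u_k^2\le u_{k-1}u_{k+1}$ give $\sup u_k\le C$.

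The trajectory is thus $R$-bounded for a universal $R$. Let $\epsilon$ be the corresponding constant in Proposition 1.3.2.

*Step 2: the case $z=0$.* We claim that every $R$-bounded trajectory on $\mathbb R$ with $z=0$ satisfies $\operatorname{dist}(\nu(0),\nu_\star)<\epsilon$. In the notation of the previous proof,

$$\partial_t\delta q=-\delta p-(q+q_\star)\,\delta q .$$

Put $w(x,t)=\int e^{-x\lambda}\,\delta\nu(d\lambda)$. Then $\delta q$ and $-\delta p$ are the Laplace transforms of $w$ and $\partial_xw$. The bound (1.14) still applies, and $e^{-x\lambda}\le(1+x\lambda)^{-1}$, so $|w|\lesssim(1+x)^{-1/2}$. For $\beta\in(0,1/2)$, it follows that

$$H_\beta(t):=\int_0^\infty e^{-2\beta x}w(x,t)^2\,dx\lesssim\log(1/\beta).$$

Plancherel's formula and integration by parts give

$$H_\beta'=-w(0,t)^2+2\beta H_\beta-\frac1\varpi\int_{\mathbb R}\big[\operatorname{Re}(q+q_\star)\,|\delta q|^2\big](\beta+i\omega)\,d\omega .$$

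Both transforms have nonnegative real part on this line. Also $\operatorname{Re}q_\star\ge c$ for $\omega\in[1,2]$, since $\lambda\nu_\star$ is a probability measure with bounded mean. Average over $t\in[-t_0,0]$, let $t_0\to\infty$, and then let $\beta\to0$. We find that $\int_1^2|\delta q(i\omega)|^2d\omega$ has time average zero.

This functional is continuous on the compact set of admissible measures and vanishes only at $\nu_\star$. By uniform continuity in time, $(-\infty,0]$ contains arbitrarily long intervals on which $\operatorname{dist}(\nu(t),\nu_\star)<\epsilon$.

Suppose that the distance at time zero is at least $\epsilon$. After each of these intervals, take the first time at which it equals $\epsilon$, and translate that time to zero. A limit of the translated trajectories stays within distance $\epsilon$ on $(-\infty,0]$ and has distance exactly $\epsilon$ at zero. This contradicts Proposition 1.3.2 and proves the claim.

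*Step 3.* By compactness, the claim holds for all $z\le z_0$, for some universal $z_0\in(0,1]$. By translation, the distance is less than $\epsilon$ at all times. Proposition 1.3.2 concludes. □

#### Proof of Theorem 1.3.1

Take $\epsilon_0=4z_0^2$. Fix $T$, and let $n_\star$ be the stopping time defined at the start of Section 1.6.

*Step 1: an approximate equation.* For $s>0$, put $q_n=S_{\hat\nu_n}(s)$, $p_n=S_{\lambda\hat\nu_n}(s)$, $M_n=S_{\lambda\hat\rho_n}(s)$ and $G_n=(A_n+s)^{-1}$. By Lemma 1.6.2 and (1.20), with probability tending to one, any fixed set of moments is bounded and $|\mu_n|^2\lesssim\sqrt d$ for all $n\le n_\star$.

By the Sherman–Morrison formula, the matrix update contributes to $q_{n+1}-q_n$ the amount

$$-\frac1d\,\frac{(X_{n+1}^{\mathsf T}G_nY_{n+1})^2}{d^2+Y_{n+1}^{\mathsf T}G_nY_{n+1}}=-\frac{q_{n+1}^2+o(1)}d .$$

The contribution of the Metropolis step is given by Lemma 1.6.1 with $f(\lambda)=(\lambda+s)^{-1}$. While the moments are bounded, its martingale increments have subexponential norm $O(1/d)$. By Bernstein's inequality, their sum over $O(d)$ steps exceeds a fixed positive level in absolute value with probability at most $2e^{-cd}$. A union bound gives, for any fixed $R$,

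$$q_{n'}-q_n=\frac1d\sum_{j=n}^{n'-1}\Big\{\frac{\ell^2}{\tau_j}\big(\hat a_jM_j-\hat b_jp_j\big)-q_j^2\Big\}+o(1), \tag{1.15}$$

in probability, uniformly over $n_0\le n\le n'\le(n+Rd)\wedge n_\star$. Similarly, $U_n(s)=d^{-1}\log\det(A_n+s)$ satisfies

$$U_{n+1}-U_n=d^{-1}\log\big(1+d^{-2}Y_{n+1}^{\mathsf T}G_nY_{n+1}\big)=d^{-2}\big(q_{n+1}+o(1)\big). \tag{1.16}$$

A diagonal argument provides events $\Omega_d$ with $\mathbb P(\Omega_d)\to1$ and the following property. Along any sequence of outcomes in $\Omega_d$, every moment is bounded up to $n_\star$, and (1.15) and (1.16) hold for all rational $s,R>0$. We fix such a sequence. The rest of the proof is deterministic.

*Step 2: the fast limit.* Define

$$m_n=\hat\rho_n(\lambda),\qquad z_n=\frac\ell2\sqrt{m_n/\tau_n},\qquad \kappa_n=\frac{\tau_n}{h(m_n/\tau_n)},\qquad l_n=(\kappa_nm_n)^{1/3}.$$

These quantities stay in compact subsets of $(0,\infty)$. Let $\eta_n$ and $\tilde\nu_n$ be the images of $\lambda\hat\rho_n/m_n$ and $l_n\hat\nu_n/m_n$ under $\lambda\mapsto\lambda/l_n$. Put $x_n=\tilde\nu_n(\lambda)=\hat\nu_n(\lambda)/m_n$.

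Given $\mathcal F_n$, the variable $X_n^{\mathsf T}\xi$ has law $\mathcal N(0,4z_n^2x_n)$, while $|\xi|^2/2$ has mean $2z_n^2$ and variance $O(1/d)$. The limiting laws of their sum have no atom at zero. Hence, uniformly in $n$,

$$\hat a_n=2\Phi(-z_n)\,a_{z_n}(x_n)+o(1),\qquad \hat b_n=2\Phi(-z_n)\,b_{z_n}(x_n)+o(1). \tag{1.17}$$

Let $n=n(d)\le n_\star$ satisfy $(n-n_0)/d\to\infty$. By (1.16) and the moment bounds, the parameters change by $o(1)$ over $O(d)$ steps. By (1.15) and (1.17), the paths

$$t\mapsto\tilde\nu_{\,n+\lfloor td\kappa_n/l_n\rfloor}$$

converge locally uniformly, along subsequences, to trajectories on $(-\infty,0]$ with parameter $\lim(z_n,\eta_n)$. These limits have bounded moments of each order and are $R$-bounded for a common $R$. They extend to $\mathbb R$ if $(n_\star-n)/d\to\infty$.

*Step 3: local equilibrium.* Set $D_n=\operatorname{dist}(\tilde\nu_n,\mathcal E(\eta_n,1))$. The increments of $m_n$ are $O(d^{-2})$, so $n_\star-n_0\ge cd^2$.

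Suppose that $d^{5/4}\le n-n_0\le d^{3/2}$. The limits in Step 2 are then defined on $\mathbb R$, and their parameter is determined by $\rho_{\tau_0}$. By A3,

$$z=\tfrac\ell2\sqrt{w_1}\le z_0,\qquad \eta(\lambda^3)=h(w_1)\,\tau_0w_4/w_1^2\le1 .$$

Proposition 1.3.3 and the continuity of $\mathcal E$ show that $D_n\to0$ uniformly over this range.

Now let $\epsilon>0$ be at most the constant of Proposition 1.3.2. Suppose that, along a subsequence, there is a first later index $n\le n_\star$ with $D_n>\epsilon$. Step 2 produces a trajectory within distance $\epsilon$ of equilibrium on $(-\infty,0]$, with distance exactly $\epsilon$ at zero. This contradicts Proposition 1.3.2. As $\epsilon$ is arbitrary, undoing the rescaling gives

$$\max_{n_0+d^{3/2}\le n\le n_\star}\operatorname{dist}\big(\hat\nu_n,\mathcal E(\lambda\hat\rho_n,\kappa_n)\big)\to0. \tag{1.18}$$

*Step 4: the slow limit.* By (1.2), $m_{n+1}-m_n=d^{-2}(\hat\nu_{n+1}(1)+o(1))$. The equilibrium in (1.18) has mass less than one, so $m_{n_\star}\le\rho_{\tau_0}(\lambda)+T+o(1)$. Thus $n_\star=\lfloor Td^2\rfloor$ for large $d$.

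By (1.16) and the moment bounds, the paths $\tau_n\mapsto\hat\rho_n$ have uniformly convergent subsequences. By (1.16), (1.18) and the continuity of $\mathcal E$, every limit solves (1.5) and has bounded moments. This proves existence on $[\tau_0,T]$, and Proposition 1.2.2 identifies all the limits.

The convergence of $\hat\nu_n$ follows from (1.18). Finally, (1.18) and the moment bounds give $x_n\to1$, so (1.17) yields the acceptance rate. □

### 1.5.3 Proof of Section 1.4

#### Proof of Proposition 1.4.1

Expand the integrated form of (1.5) at $s=\infty$ and use $\nu_\tau(\lambda)=\rho_\tau(\lambda)$. This gives the first two identities. The third follows from (1.4) as $s\to0$.

The first identity shows that $v_\tau$ is bounded, so $h(v_\tau)\ge c$. By Jensen's inequality, $\rho_\tau(\log\lambda)\le\log\tau+C$. The third identity then gives

$$\int_{\tau_0}^\tau(1-r_t)\,dt\le\sqrt\tau\int_{\tau_0}^\tau\sqrt{\frac{1-r_t}{t}}\,dt=O(\sqrt\tau\log\tau).$$

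Hence $v_\tau\to1$. The variance of $\rho_\tau$ has derivative $2\rho_\tau(\lambda)(1-r_\tau)$, so it is $O(\tau^{3/2}\log\tau)=o(\tau^2)$. □

#### Proof of Theorem 1.4.2

For uniqueness, note that $\sqrt{h(v)}$ is Lipschitz in $\sqrt v$ on $[0,1]$, and that $\sqrt{\bar v(\theta)}$ is the normalized $L^2$ norm of $\sqrt f$ on $[0,\theta]$. For two solutions, the function $\Delta(\theta)=\sup_{t\le\theta}|\sqrt{f_1(t)}-\sqrt{f_2(t)}|$ therefore satisfies $\Delta(\theta)\le C\int_0^\theta t^{-1/2}\Delta(t)\,dt$, so it vanishes. It remains to show that every subsequential limit solves (1.9).

*Step 1: a Legendre transform.* For $x\in(0,1)$ and $\tau=L^2\theta\ge\tau_0$, define

$$g^L(x,\theta)=\frac1L\min_{s>0}\left\{\int\log(\lambda+s)\,\rho^L_\tau(d\lambda)-(1-x)\log s\right\},$$

and extend it as a constant to smaller $\theta$. The minimizer $s_x$ is the unique solution of $S_{\lambda\rho^L_\tau}(s_x)=x$. By (1.5), $Q:=\partial_\theta g^L=L\,S_{\nu^L_\tau}(s_x)$. Equation (1.3) becomes

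$$\frac{\theta\,Q^2}{h(v^L_\tau)}=x-r^L_\tau+\frac{s_xQ}{L},\qquad 0\le Q\le\frac\ell{\sqrt\theta}. \tag{1.19}$$

The function $g^L$ is concave in $x$, and scaling gives $g^L(x,0)\to-x$. Taking $s=1$ and using Jensen's inequality gives $g^L\le o(1)$, locally uniformly in $\theta$.

Along a subsequence, $g^L$ therefore converges locally uniformly to a continuous function $g$. It is concave in $x$, nondecreasing in $\theta$, and satisfies $-x=g(x,0)\le g(x,\theta)\le0$. Define

$$f(\theta)=\sup\{x:g(x,\theta)=0\},$$

with value zero if the set is empty. Then $f$ is nondecreasing, and concavity shows that $g(x,\theta)=0$ for all $x<f(\theta)$.

*Step 2: identification of $f$.* Suppose that $g(x,\theta)<0$. Since $Lg^L\ge x\log s_x$, we have $s_x\to0$. Then (1.19) gives $\limsup_L r^L_\tau\le x$, and $\rho^L_\tau([1,\infty))\le(1+s_x)x$. Both upper limits are thus at most $f(\theta)$.

Suppose instead that $x<f(\theta_1)$. Then $g(x,\cdot)=0$ on $[\theta_1,\infty)$, so $Q\to0$ locally in $L^1$ there. By (1.19), the same holds for $(x-r^L_\tau)_+$.

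Since $f$ is monotone, these two bounds give $r^L_{L^2\theta}\to f$ in $L^1_{\rm loc}$. The first identity in (1.8) then yields $v^L_{L^2\theta}\to\bar v(\theta)=\theta^{-1}\int_0^\theta f$.

*Step 3: Abel's equation.* Put $\vartheta(\theta)=\int_0^\theta\sqrt{h(\bar v(t))/t}\,dt$, which tends to infinity with $\theta$. As long as $g(x,\theta)<0$, dominated convergence in (1.19) gives

$$g(x,\theta)=-x+\int_0^\theta\sqrt{x-f}\;d\vartheta .$$

Each function $g(x,\cdot)$ reaches zero in finite time. Otherwise $f\le x$ at all times, and the displayed integral diverges for any larger value of $x$. Once $g(x,\cdot)$ has reached zero, $f\ge x$. Hence

$$\int_0^\infty\sqrt{(x-f)_+}\;d\vartheta=x,\qquad 0<x<1 .$$

Let $H(x)$ be the $d\vartheta$-measure of $\{f<x\}$. The last equation reads $\int_0^xH(y)(x-y)^{-1/2}dy=2x$. Convolving with $x^{-1/2}$ gives $\varpi\int_0^xH=\frac83x^{3/2}$, so $H(x)=4\sqrt x/\varpi$. As $f$ is monotone, $f=1\wedge(\varpi\vartheta/4)^2$, which is (1.9). □

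## 1.6 Technical lemmas

The first two lemmas assume A1 and A2. Fix $T>\tau_0$, and write $m_k(n)=\hat\rho_n(\lambda^k)$ and $u_k(n)=\hat\nu_n(\lambda^k)$. Set

$$n_\star=\lfloor Td^2\rfloor\wedge\min\{n:m_1(n)>\rho_{\tau_0}(\lambda)+T+1\}.$$

Constants may depend on $\ell$, $T$ and the initial data, but not on $d$. We have $A_n\ge A_{n_0}\ge c\,\mathrm{Id}$. For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$|e^{\mathsf T}(\mu_n-\mu_{n_0})|^2\le\sum_{j=n_0+1}^n(e^{\mathsf T}Y_j)^2\sum_{j>n_0}j^{-2}\le\frac{d^2\|A_n\|}{n_0}.$$

Consequently, for every $k\ge1$,

$$|\mu_n|^2\lesssim\|A_n\|\le(d\,m_k(n))^{1/k}. \tag{1.20}$$

Let $W=X_n^{\mathsf T}\xi+|\xi|^2/2$ and $\alpha(w)=1\wedge e^{-w}$, so that $\hat a_n=\mathbb E[\alpha(W)\mid\mathcal F_n]$. Define $\hat b_n=-2\,\mathbb E[\alpha'(W)\mid\mathcal F_n]$.

**Lemma 1.6.1.** *Let $n<n_\star$ and $f\ge0$. Put $B=f(A_n)$ and $\Delta_n(f)=d^{-1}(X_{n+1}^{\mathsf T}BX_{n+1}-X_n^{\mathsf T}BX_n)$. Then*

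$$\mathbb E[\Delta_n(f)\mid\mathcal F_n]=\frac{\ell^2}{\tau_nd}\big\{\hat a_n\hat\rho_n(\lambda f)-\hat b_n\hat\nu_n(\lambda f)\big\}+O\Big(\frac{\hat\nu_n(\lambda^3f^2)^{1/2}+\hat\rho_n(\lambda^2f)}{d^2}\Big).$$

*The conditional subexponential norm of $\Delta_n(f)$ is at most $Cd^{-1}\{\hat\nu_n(\lambda f^2)^{1/2}+\hat\rho_n(\lambda f)\}$. Moreover, $\hat b_n\ge c(1+u_1(n))^{-1/2}$.*

*Proof.* Condition on $\mathcal F_n$. Write $x=X_n$, and let $K=\ell^2A_n/(\tau_nd)$ be the covariance of $\xi$. Gaussian integration by parts gives

$$\mathbb E[\alpha(W)\,\xi^{\mathsf T}B(2x+\xi)]=\hat a_n\operatorname{tr}(KB)+\mathbb E[\alpha'(W)\,(x+\xi)^{\mathsf T}KB(2x+\xi)].$$

Since $|\alpha'|\le1$, the last term differs from $-\hat b_nx^{\mathsf T}KBx$ by at most $3|K^{3/2}Bx|+\operatorname{tr}(K^2B)$. This proves the first assertion.

The second follows from $d|\Delta_n(f)|\le2|x^{\mathsf T}B\xi|+\xi^{\mathsf T}B\xi$. A nonnegative Gaussian quadratic form has subexponential norm at most a constant times its mean.

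For the third, write $x^{\mathsf T}\xi=\varsigma\zeta$, with $\zeta$ standard normal and $\varsigma^2=\ell^2u_1/\tau_n$. Consider the event $0<\zeta\le(1+\varsigma^2)^{-1/2}$. On it, $\mathbb E[|\xi|^2\mid\zeta]\le\operatorname{tr}K\le C$. Hence $0<W\le1+\operatorname{tr}K$ with conditional probability at least $1/2$. □

**Lemma 1.6.2.** *For each $k\ge0$ there is $C_k$ such that, with probability tending to one, $u_k(n)+m_{k+1}(n)\le C_k$ for all $n_0\le n\le n_\star$.*

*Proof.* For $k=0$, put $V_n=\exp(|X_n|^2/32)$. Then

$$\mathbb E[V_{n+1}/V_n\mid\mathcal F_n]-1=\mathbb E[\alpha(W)(e^{W/16}-1)\mid\mathcal F_n]\le\tfrac1{16}-\tfrac12\,\mathbb P(W\le-16\mid\mathcal F_n).$$

Before $n_\star$, the mean of $|\xi|^2$ is bounded and the variance of $X_n^{\mathsf T}\xi$ is at least $cu_0$. The last probability is therefore at least $1/4$ when $u_0$ is large. Thus $\mathbb E[V_{n+1}\mid\mathcal F_n]\le\frac{15}{16}V_n+e^{Cd}$ on $\{n<n_\star\}$. Markov's inequality and a union bound control $u_0$. The bound on $m_1$ follows from the definition of $n_\star$, (1.2) and (1.20).

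Let $k\ge1$, and assume the result for smaller orders. We may stop the process when one of those bounds first fails. By (1.20),

$$d^{-1}Y_{n+1}^{\mathsf T}A_{n+1}^iY_{n+1}\lesssim u_i(n+1)+m_{i+1}(n+1).$$

Expand $A_n^k=(A_{n+1}-d^{-2}Y_{n+1}Y_{n+1}^{\mathsf T})^k$. Every term other than $A_{n+1}^k$ involves only powers $i\le k-1$. Hence, while the bounds of smaller order hold,

$$u_k(n+1)-u_k(n)\le\Delta_n(\lambda^k)+C'/d. \tag{1.21}$$

Monotonicity and convexity of $A\mapsto\operatorname{tr}A^{k+1}$ also give

$$0\le m_{k+1}(n+1)-m_{k+1}(n)\lesssim d^{-2}\{u_k(n+1)+m_{k+1}(n+1)\}. \tag{1.22}$$

When $u_k\ge1$, we have $\hat b_nu_{k+1}\ge cu_k$. This follows from Lemma 1.6.1, $u_k^2\le u_{k-1}u_{k+1}$ and the induction hypothesis. Since $m_{k+1}\ge c$, we can choose $C''$ so that $Z_n=u_k(n)-C''m_{k+1}(n)$ satisfies $Z_{n_0}\le0$ and

$$\frac{\ell^2}{\tau_n}\big(m_{k+1}-\hat b_nu_{k+1}\big)+C'\le-1-\frac{\ell^2}{2\tau_n}\hat b_nu_{k+1}\qquad\text{whenever }Z_n\ge0. \tag{1.23}$$

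Until $Z_n$ first exceeds $1$, (1.22) and Gronwall's lemma bound $u_k+m_{k+1}$ by a constant. It suffices to show that $Z_n$ exceeds $1$ with vanishing probability.

Before that time, $\hat b_n\ge c$ and $\|A_n\|\lesssim d^{1/(k+1)}$. Apply Lemma 1.6.1 with $f=\lambda^k$, using $u_{i+j}\le\|A_n\|^ju_i$. The error in the conditional mean is $o(d^{-1})(1+u_{k+1})$. The squared subexponential norm is at most

$$Cd^{-1-1/(k+1)}(1+u_{k+1})\lesssim d^{-1}.$$

Take $\beta=d^{1/(2k+2)}$. For large $d$, these estimates and (1.23) give

$$\mathbb E\big[e^{\beta(\Delta_n(\lambda^k)+C'/d)}\mid\mathcal F_n\big]\le\begin{cases}1,&Z_n\ge0,\\2,&Z_n<0.\end{cases}$$

By (1.21), the monotonicity of $m_{k+1}$ and the maximal inequality for supermartingales, an excursion of $Z$ leaving $(-\infty,0]$ at a given time exceeds $1$ with probability at most $2e^{-\beta}$. There are at most $Td^2$ starting times, which concludes the induction. □

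The last lemma shows that the local equilibrium is linearly stable for every value of the parameters.

**Lemma 1.6.3.** *For every $R$ there is $c_0>0$ with the following property. Let $z\le R$ and $\eta(\lambda^3)\le R$. Put $\nu_\star=\mathcal E(\eta,1)$, $q_\star=S_{\nu_\star}$ and $p_\star=S_{\lambda\nu_\star}$. On $\{\operatorname{Re}\sigma>-3c_0\}$ there is a holomorphic function $s(\sigma)$, whose range contains $[2,\infty)$, such that*

$$s-2q_\star(s)=\sigma,\qquad|s-\sigma|\le2,\qquad\inf_{\lambda\ge0}|\lambda+s|\ge c_0(1+|\sigma|).$$

*On the same half-plane, the function*

$$\Lambda(\sigma)=1+a_z'(1)\big(\sigma S_\eta(s(\sigma))-1\big)-b_z'(1)\big(\sigma p_\star(s(\sigma))-1\big)$$

*satisfies $c_0\le\operatorname{Re}\Lambda\le|\Lambda|\le1/c_0$.*

*Proof.* By Lemma 1.2.1, $r=\nu_\star(1)\le5/4$, and $\lambda\nu_\star$ is a probability measure with bounded mean.

Let $\operatorname{Re}\sigma>0$. The map $s\mapsto\sigma+2q_\star(s)$ sends $\{\operatorname{Re}s>\operatorname{Re}\sigma/2\}$ into a compact subset of itself. A holomorphic map with this property has a unique fixed point (Earle and Hamilton, 1970). Any fixed point in the right half-plane has real part at least $\operatorname{Re}\sigma$, so it coincides with this one. Call it $s(\sigma)$. Every real $s\ge2$ is obtained in this way, since $s-2q_\star(s)>0$.

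With $J=2\int|\lambda+s|^{-2}\nu_\star(d\lambda)$, taking real and imaginary parts gives

$$(1-J)\operatorname{Re}s=\operatorname{Re}\sigma+2\int\frac{\lambda\,\nu_\star(d\lambda)}{|\lambda+s|^2},\qquad(1+J)\operatorname{Im}s=\operatorname{Im}\sigma. \tag{1.24}$$

Hence $J<1$ and $|s-\sigma|^2\le2rJ\le5/2$. By Jensen's inequality, the integral in (1.24) is at least $c(1+|s|)^{-2}$. For bounded $\sigma$, both $\operatorname{Re}s$ and $|1-2q_\star'(s)|\ge1-J$ are therefore bounded below. The inverse function theorem extends $s(\cdot)$ to discs of a uniform radius around these points.

For large $|\sigma|$ with $\operatorname{Re}\sigma>-1$, the same map is a contraction of the disc $|s-\sigma|\le2$, which lies at distance at least $|\sigma|-3$ from $(-\infty,0]$. The local extensions agree by the identity theorem. This proves the assertions about $s(\cdot)$, and shows that $\Lambda$ is uniformly bounded.

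Now take $\sigma=i\omega$, with $\omega\ge0$ by symmetry. By (1.24), $\omega/2\le\operatorname{Im}s\le\omega$. Put $I=\operatorname{Re}(\sigma S_\eta)$ and $I_\star=\operatorname{Re}(\sigma p_\star)$. Then

$$I=\omega\operatorname{Im}s\int\frac{\eta(d\lambda)}{|\lambda+s|^2}\le2,\qquad I_\star\ge0 .$$

Since $S_\eta-p_\star=q_\star^2$, we also have $I-I_\star=-2\omega\operatorname{Re}q_\star\operatorname{Im}q_\star\ge0$.

Let $\zeta$ be standard normal and set $\chi=z\,\mathbb E[\zeta-z\mid\zeta>z]$. Differentiating (1.6) gives

$$a_z'(1)-b_z'(1)=\chi,\qquad 2a_z'(1)=z^2-\chi .$$

The Gaussian mean excess is smaller than $1/z$ and at most $\sqrt{2/\varpi}<4/5$. Thus $0\le\chi<1$ and $\chi\le4z/5$. It follows that

$$\operatorname{Re}\Lambda(i\omega)=1-\chi+\chi I_\star+a_z'(1)(I-I_\star)\ge\min\{1-\chi,\ 1-2\chi+z^2\}\ge\min\{1-\chi,\ 9/25\}.$$

The right-hand side is bounded below by a positive constant for $z\le R$. As $\Lambda$ is bounded and holomorphic, this lower bound extends to the right half-plane. By Cauchy's estimate for $\Lambda'$, half of it persists on a strip to the left of the imaginary axis. Decreasing $c_0$ completes the proof. □
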